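# PREP: The Exact Asymptotic Cost of Client Dynamics in QoE-driven Video Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stored video delivery in a network whose clients arrive and depart, a problem posed by Joseph and de Veciana and left open by their analysis of NOVA. In our model, arrivals are Poisson with rate $n$ and each slot has $n$ independent resource blocks. Sessions have bounded length and are not abandoned. Quality of Experience (QoE) is any bounded continuous function of the representations chosen for a whole session. We assume that the associated fluid problem is smooth and nondegenerate, and that every route carries some traffic that can be prefetched.

We prove that the best online policy falls short of the fluid optimum by $(\Lambda+o(1))/n^2$ per client, and we identify $\Lambda$. An algorithm that combines posted prices with deadline scheduling, PREP, approaches this constant, and $o(n)$ slots of lookahead cannot improve it. We also identify the constant for an omniscient policy. For a single link both constants are explicit, and their ratio is exactly six. Under a further quadratic growth condition, every policy that does not prefetch loses at least order $1/n$.

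## I. Introduction

A client streaming stored video can adapt both the quality of each segment and the time at which it is downloaded. Joseph and de Veciana [1] optimize these decisions jointly with network resource allocation, for a QoE model that penalizes temporal variability. Their algorithm NOVA asymptotically matches an omniscient scheme when a *fixed* set of clients watches *very long* videos.

They also formulate the problem OPT-BASIC-STOCH, in which clients come and go:

$$\max\ \ \text{average over arriving clients of } U_i(\text{Mean Quality}_i-\text{Quality Variability}_i),$$

subject to rebuffering, cost and network constraints. They give no guarantee for it. The difficulty is that a client's QoE couples all the population changes during its stay, while the population of downloading clients depends on the allocation.

We solve this problem, including the leading correction term, for networks with many clients. Let $n$ be the arrival rate. The load fluctuates by order $\sqrt n$ per slot. Absorbing these fluctuations through quality changes of order $n^{-1/2}$ costs order $1/n$ per client. However, the playback buffers of the clients present form a shared store of size of order $n$, and this store outlives each of them. Fluctuations take order $n$ slots to fill or empty it. Price changes of order $1/n$ therefore suffice to control it, and they cost order $1/n^2$.

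### A. Main contributions

Under Assumptions M.1–M.2 and A.1–A.3 below, we prove the following as $n\to\infty$.

1. *Exact online optimum.* The least loss per client is $(\Lambda+o(1))/n^2$, where $\Lambda$ is a generalized principal eigenvalue of an explicit polytope. Neither QoE nor the set of representations needs any convexity.
2. *An algorithm.* PREP (PRiced Earliest-deadline Prefetching) achieves any constant above $\Lambda$. Each client chooses its own representations from one posted price, and all but a fraction $O(n^{-10})$ of clients receive them on time.
3. *The value of knowing the future.* Lookahead of $o(n)$ slots does not change $\Lambda$, although it may span many session lengths. An omniscient policy loses $(\Lambda^\circ+o(1))/n^2$. For a single link, $\Lambda^\circ=\Lambda/6$.
4. *The value of prefetching.* Under the additional Assumption A.4, even an omniscient policy loses at least order $1/n$ if it does not prefetch.

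For a single cell, we also treat independent client-specific fading and unknown statistics.

### B. Related work

The guarantees in [1] and in the Lyapunov-based algorithms [2], [3] concern long sessions and a fixed set of clients. Client dynamics are studied in [4] with a static QoE model, and in [5] through admission control. Smoothing stored video by prefetching [6] and pooling the buffers of several clients [7] are classical ideas.

For other large systems, stock-dependent pricing of a reusable resource with smooth demand loses about $n^{-2/3}$ per customer [8], and an $O(1/n)$ gap was recently obtained for weakly coupled Markov decision processes [9]. Exponentially small gaps occur in some finite models whose fluid value is locally linear, a case that A.1 excludes. We know of no earlier $n^{-2}$ law for video delivery with client dynamics.

Several ingredients of our analysis have precedents.

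- Inverse-square tradeoffs with an exogenous buffer or delay constraint go back to Berry and Gallager [10].
- Drift control of a bounded Brownian workload is studied in [11]. Ata and Li [12] use a multidimensional Brownian approximation to compute prices under throughput-time constraints.
- An earliest-deadline-first (EDF) queue in heavy traffic can hold work up to its mean lead time [13].
- Lifshits and Setterqvist [14] found the best Markov strategy for pursuing a Wiener process within a strip. The corresponding offline constant is due to Lifshits and Podchishchailov [15], and we use their result to obtain the factor six.
- The constant $\Lambda$ is an ergodic constant with state constraints, of the kind introduced by Lasry and Lions [16].

Our contribution is to prove matching bounds for the video network itself, against all policies.

### C. Notation

We write $|y|_K^2=y^{\mathsf T}Ky$, and $DV$, $D^2V$ for the gradient and Hessian of $V$. Constants $C$ do not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$.

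We use Bernstein's inequality for independent sums and for Poisson sums. If the terms are bounded by $b$ and the expected sum of their squares is at most $v$, a deviation $y$ from the mean has probability at most $2\exp(-\min(y^2/v,\,y/b)/C)$.

### D. Organization of the paper

Section II gives the model and Section III the offline benchmark. Section IV presents PREP and the main theorems. Section V treats fading, and Section VI works out a single cell. Section VII proves the main theorems, and Section VIII concludes.

## II. System model

Time is slotted and bits are divisible. The network has $d$ links and $J$ routes. Column $R_j$ of a nonnegative $d\times J$ matrix $R$ lists the capacity that one bit on route $j$ consumes on each link.

Each slot contains $n$ *resource blocks*. A block has a random nonempty compact set $\mathcal C\subset\mathbb R_+^d$, from which the controller selects a capacity vector $c$. The controller may then send $\mu\in\mathbb R_+^J$ bits on the routes, provided that $R\mu$ is at most the sum of the selected vectors. This covers fixed links, random cross traffic and opportunistic scheduling.

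A Poisson number of clients, with mean $n$, arrives at the start of each slot. The *type* of a client is revealed on arrival and has four parts.

- A route $j$.
- Integers $0\le a_s\le b_s\le S$, nondecreasing in the segment index $s=1,\dots,S$. If the client arrives in slot $t$, the *window* of segment $s$ consists of slots $t+a_s,\dots,t+b_s$. The deadline comes from playback, and the opening time from the playback buffer limit.
- A compact menu $\mathcal X\subset\mathbb R_+^S$ of *plans*. A plan $x$ lists the sizes of the chosen representations. The menu contains $0$, which represents a blocked or failed session.
- A continuous utility $u$ on $\mathcal X$, with $u(0)=0$.

The utility may be the mean–variance objective of [1], or it may penalize quality switches. The menu can encode finite bitrate ladders, segment-dependent quality–rate tradeoffs, cost constraints and shorter videos.

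---

**Assumptions M.1–M.2 (Inputs)**

**M.1** Types are i.i.d., block sets are i.i.d., and these are independent of each other and of the independent arrival counts. The laws of a type and of a block set do not depend on $n$.

**M.2** Plans, utilities and capacity vectors are bounded by a deterministic constant.

---

A *policy* chooses capacity vectors and transmissions in each slot. By the end of slot $t+S$, it assigns to each client of slot $t$ a plan $x$ for which at least $x_s$ bits of each segment $s$ were sent within its window. Quality may thus be decided segment by segment, or even after transmission.

A policy has *lookahead $L$* if its decisions in slot $t$ depend only on inputs up to slot $t+L$ and on independent randomness. It is *online* if $L=0$, and *omniscient* if it may use all inputs. Let $U_t$ be the total utility of the clients that arrive in slot $t$.

## III. Offline optimization formulation

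It is convenient to call both clients and blocks *agents*. Each option of an agent has a utility and a *load* $\xi\in\mathbb R^d$. A plan has load $R_j|x|_1$. A capacity vector has load $-c$ and utility zero.

Let OPTSTAT be the fluid problem of maximizing expected utility per client, subject to the expected total load of a slot being nonpositive.

At link prices $p$, an agent maximizes its utility minus $p\cdot\xi$. Let $g(p)$ be the maximum. Fix a measurable maximizer, with load $\xi(p)$ and, for a client, plan $x(p)$. Summing over the agents of slot $t$, define

$$G_t(p)=\sum g(p),\qquad N_t(p)=\sum\xi(p),\qquad G(p)=\tfrac1n\,\mathbb E\,G_t(p).$$

The convex function $G$ is the dual function of OPTSTAT.

---

**Assumptions A.1–A.3 (Regularity)**

**A.1** $G$ has a minimizer $p^*$ with positive components. It is three times continuously differentiable near $p^*$, and $K=D^2G(p^*)$ is positive definite.

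**A.2** A client's optimal plan $x^*=x(p^*)$ is almost surely unique.

**A.3** $R$ has rank $d$, and $w_j=y_j^+-y_j^->0$ for each route $j$, where
$$y_j^-=\mathbb E\Big[1_{\{\text{route }j\}}\sum_s a_sx_s^*\Big],\qquad y_j^+=\mathbb E\Big[1_{\{\text{route }j\}}\sum_s b_sx_s^*\Big].$$

---

A.1 says that the links are congested and that aggregate demand responds smoothly to price. The condition $w_j>0$ says that some traffic on route $j$ can be prefetched. Section VI gives examples.

The value of OPTSTAT is $\Phi=G(p^*)$. We define the *loss* of a policy by

$$\mathrm{Loss}_n=\Phi-\liminf_{T\to\infty}\frac1{nT}\sum_{t<T}\mathbb E\,U_t .$$

Write $N_t=N_t(p^*)$. These vectors are i.i.d. and have mean zero by Lemma 1 below. Their covariance is $n\Sigma$, where

$$\Sigma=\mathbb E\big[|x^*|_1^2R_jR_j^{\mathsf T}\big]+\operatorname{Cov}(c^*)$$

and $c^*$ is the choice of a block at $p^*$. By A.3, $\Sigma$ is positive definite.

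The shared store is described by the polytope

$$Z=\{Ry:\ y^-\le y\le y^+\}.$$

Let $\bar z=R(y^-+y^+)/2$ be its center, and let $Z_\rho=\bar z+\rho(Z-\bar z)$. The online constant is

$$\Lambda=\sup_{V\in C^\infty(\mathbb R^d)}\ \min_{z\in Z}\mathcal HV(z),\qquad \mathcal HV=\tfrac12\operatorname{tr}(\Sigma D^2V)-\tfrac12|DV|_K^2 .\tag{1}$$

For the offline constant, let $B$ be Brownian motion with covariance $\Sigma$. The *energy* of an absolutely continuous path $h$ on $[0,A]$ is $\frac12\int_0^A|h'|^2_{K^{-1}}$. Let $\mathcal E_A$ be the least energy of a path $h$ with $B+h\in Z$ on $[0,A]$. Since $\mathbb E\mathcal E_A$ is superadditive in $A$, we may set

$$\Lambda^\circ=\sup_{A\in\mathbb N}\frac{\mathbb E\mathcal E_A}{A}=\lim_{A\to\infty}\frac{\mathbb E\mathcal E_A}{A}.\tag{2}$$

## IV. An online algorithm for jointly optimizing resource allocation and quality adaptation

PREP has three components. It *prices* the links according to the backlog. Arriving clients *adapt* their plans to the price. The controller then *allocates* capacity by deadline.

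Prices are derived from the following functions. Throughout, $M=(\log n)^2$.

**Definition 1.** For $\lambda>0$, smooth functions $V_n:\mathbb R^d\to\mathbb R$ form a *$\lambda$-barrier* if there are $\eta>0$ and a compact set $Z'\subset\operatorname{int}Z$ such that, for large $n$:

- (B1) $V_n(\bar z)=0$, and $|D^kV_n|\le CM^k$ for $k=1,2,3$;
- (B2) $\mathcal HV_n\le\lambda$ on $Z$, and $\mathcal HV_n\le-1$ on $Z\cap\{V_n\ge\eta M\}$;
- (B3) $V_n\ge2\eta M$ on $Z\setminus Z'$.

We also need to divide a link backlog among the routes. For $z$ in the interior of $Z-Ry^-$, let $q(z)$ maximize $\sum_j\log\big(y_j(w_j-y_j)\big)$ subject to $Ry=z$ and $0<y<w$. Since $R$ has rank $d$, this map is well defined and continuous.

PREP runs in frames, with slots labeled $-S,\dots,T-1$ and $T=n^{10}$. Frames serve only to recover from rare failures, and each frame starts afresh.

Within a frame, let $I_t\in\mathbb R^J$ count the planned bits whose windows open in slot $t$. Let $W_t\in\mathbb R^J$ count the bits planned before slot $t$ whose windows open in slot $t$ or later.

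---

**PREP**

**INIT.** In slots $t<0$, post $p^*$, record the chosen plans and send nothing. Set $X_0=n\bar z$. For $t\ge0$, write
$$z_t=X_t/n,\qquad Q_t=n\,q(z_t-RW_t/n).$$
Start the queue of route $j$ with $Q_{0,j}$ dummy bits of deadline $-1$.

In each slot $t\ge0$:

**PRICE.** Post $p_t=p^*+DV_n(z_t)/n$.

**ADAPT.** Each arriving client chooses $x(p_t)$, and each block is used at its maximizer for $p_t$. Set $X_{t+1}=X_t+N_t(p_t)$.

**ALLOCATE.** Add the bits $I_t$ to the route queues. Send $\mu_t=Q_t+I_t-Q_{t+1}$ bits, using EDF within each route and breaking ties in segment order. If $Q_t$ or $Q_{t+1}$ is undefined, or if $\mu_t$ has a negative component, abort the frame.

Clients whose plans are not delivered on time are assigned the plan $0$.

---

A client needs only the price $p_t\cdot R_j$ at its arrival. The barrier is a function of $d$ variables, however many clients and types there are. For a single link it is given explicitly in Section VI.

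All results below assume M.1–M.2 and A.1–A.3.

**Theorem 1.** *We have $0<\Lambda<\infty$, and a $\lambda$-barrier exists for every $\lambda>\Lambda$.*

*(a) Feasibility: under PREP with any $\lambda$-barrier, the long-run fraction of clients that do not receive their chosen plan on time is $O(n^{-10})$.*

*(b) Performance: this policy satisfies $\limsup_n n^2\,\mathrm{Loss}_n\le\lambda$.*

*(c) Optimality: every sequence of policies with lookahead $o(n)$ satisfies $\liminf_n n^2\,\mathrm{Loss}_n\ge\Lambda$.*

*In particular, the optimal online loss is $(\Lambda+o(1))/n^2$.*

**Theorem 2.** *The optimal omniscient loss is $(\Lambda^\circ+o(1))/n^2$, and $0<\Lambda^\circ\le\Lambda$.*

**Corollary 1.** *(a) If $d=1$, write $K=\kappa$ and $\Sigma=\sigma^2$, and let $w$ be the length of $Z$. Then*
$$\Lambda=\frac{\pi^2\sigma^4}{2\kappa w^2},\qquad\Lambda^\circ=\frac{\pi^2\sigma^4}{12\kappa w^2}.$$

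*(b) If $\Sigma=\alpha K$ for a scalar $\alpha$, then $\Lambda=\alpha\lambda_1$, where $\lambda_1$ is the principal Dirichlet eigenvalue of $-\frac12\operatorname{tr}(\Sigma D^2)$ on $Z$.*

The next result shows that prefetching is responsible for the exponent two. Define the *shortfall* of a plan by

$$\operatorname{sh}(x)=g(p^*)-u(x)+(p^*\cdot R_j)|x|_1\ge0.$$

**Assumption A.4.** $\mathbb E\max_{x\in\mathcal X}\big(r|x-x^*|_1-\operatorname{sh}(x)\big)\le Cr^2$ for small $r>0$.

This holds, for instance, if $\operatorname{sh}(x)\ge|x-x^*|^2/C$.

**Theorem 3.** *Assume also A.4. For large $n$, every omniscient policy that sends each segment only in its deadline slot has $\mathrm{Loss}_n\ge1/(Cn)$.*

In the rest of this section we prove two properties needed in Section VII. Define

$$\psi_t(\delta)=G_t(p^*+\delta)-G_t(p^*)+\delta\cdot N_t,\qquad\Psi_t(r)=\sum_{v\in\{\pm1\}^d}\psi_t(rv).$$

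For a client, let $\omega(\gamma)=\max\{|x-x^*|_1:\operatorname{sh}(x)\le\gamma\}$.

**Lemma 1.** *The following hold for small $r>0$ and $p=p^*+\delta$ with $|\delta|_\infty\le r$.*

*(a) We have $\mathbb EN_t(p)=-nDG(p)$ and $\mathbb E\psi_t(\delta)=\frac n2|\delta|_K^2+O(n|\delta|^3)$. Each agent contributes a term in $[0,C|\delta|]$ to $\psi_t(\delta)$. In particular, $\mathbb E\Psi_t(r)\le Cnr^2$.*

*(b) Summing over the agents of slot $t$, $\sum|\xi(p)-\xi(p^*)|\le C\Psi_t(2r)/r$. Hence $\operatorname{Cov}N_t(p)=n\Sigma+O(nr)$.*

*(c) We have $\operatorname{sh}(x(p))\le Cr$, and $\mathbb E\omega(\gamma)\to0$ as $\gamma\to0$.*

*Proof.* Each $g$ is convex and Lipschitz, with subgradient $-\xi(p)$ at $p$. So $-\mathbb EN_t(p)/n$ is a subgradient of $G$, and (a) follows from A.1.

For (b), let $\psi\ge0$ be one agent's term in $\psi_t$. It is convex, with subgradient $y=\xi(p^*)-\xi(p)$ at $\delta$. Thus $\pm ry_k\le\psi(\delta\pm re_k)$ for each coordinate vector $e_k$. The right side is at most the maximum of $\psi$ on $[-2r,2r]^d$, which is attained at a vertex. The covariance estimate follows because loads are bounded.

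The first claim in (c) follows from optimality of $x(p)$ at $p$. The second follows from A.2, compactness and dominated convergence. ∎

If $p=p^*+\delta$ is posted in slot $t$, the chosen plans have total utility

$$G_t(p)+p\cdot N_t(p)=G_t(p^*)+p^*\cdot N_t(p)-\ell_t(\delta),\tag{3}$$

where $\ell_t(\delta)=-\psi_t(\delta)-\delta\cdot(N_t(p)-N_t)$. An agent's term in $\ell_t(\delta)$ lies between $0$ and $|\delta|\,|\xi(p)-\xi(p^*)|$. By Lemma 1(a),

$$\mathbb E\ell_t(\delta)=\tfrac n2|\delta|_K^2+O(n|\delta|^3).\tag{4}$$

The second property is that keeping $z_t$ inside $Z$ takes care of every individual deadline.

**Lemma 2.** *Run a frame with any prices $p^*+\delta_t$, possibly depending on future inputs, such that $\max_t|\delta_t|\to0$ uniformly as $n\to\infty$. Let $Z'\subset\operatorname{int}Z$ be compact. Suppose that $z_t\in Z'$ for $0\le t\le T$ on an event $\mathcal G$ of overwhelming probability.*

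*Then w.o.p. the frame is not aborted, and every client arriving in slots $S,\dots,T-S-1$ receives its plan on time. The expected loss per client in the frame is at most*

$$\frac1{nT}\,\mathbb E\Big[1_{\mathcal G}\sum_{t=0}^{T-1}\ell_t(\delta_t)\Big]+O(1/T).\tag{5}$$

*Proof.* Fix $\epsilon>0$, and choose $\gamma$ and $r$ small. By Lemma 1 and Bernstein's inequality, w.o.p. every slot of the frame has two properties:

- For each route and each pair $(a_s,b_s)$, the bits in the arriving plans $x^*$ total within $\epsilon n$ of their mean.
- Each of $\sum\omega(\gamma)$, $|N_t|$ and $\Psi_t(2r)/r$ is at most $\epsilon n$.

Work on this event intersected with $\mathcal G$. Put

$$\alpha_{jl}=\mathbb E\Big[1_{\{\text{route }j\}}\sum_{s:\,b_s-a_s=l}x_s^*\Big],\qquad\alpha_j=\sum_l\alpha_{jl},$$

so that $w_j=\sum_l l\,\alpha_{jl}$. Lemma 1(b) and (c) give three estimates, each with error at most $C\epsilon n$. We have $X_{t+1}\approx X_t$ and $W_t\approx ny^-$. Also, the bits that join queue $j$ in slot $t$ with deadline $t+l$ number approximately $n\alpha_{jl}$.

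For small $\epsilon$, the arguments of $q$ therefore stay in a fixed compact subset of its domain. On that set, $q$ is uniformly continuous and $q_j\le w_j-\epsilon_0$ for a fixed $\epsilon_0>0$. Hence

$$Q_{t,j}\le n(w_j-\epsilon_0),\qquad\mu_{t,j}=n(\alpha_j+o_\epsilon(1))>0,\tag{6}$$

where $o_\epsilon(1)\to0$ as $\epsilon\to0$.

The vector $I_t+W_{t+1}-W_t$ counts the bits planned in slot $t$. So

$$R\mu_t=R(I_t+W_{t+1}-W_t)-N_t(p_t)$$

equals the selected capacity. The schedule is therefore feasible.

Now fix a route $j$ and a slot $t\ge S$. Call a bit *urgent* if its deadline is at most $t$. Suppose that an urgent bit remains in queue $j$ at the end of slot $t$. There are two cases.

*Case 1: urgent bits remain at the end of each of the slots $t-S+1,\dots,t$.* Then these slots serve only urgent bits. Every nonurgent bit that has joined the queue did so in these slots, and so is still present. Thus $Q_{t+1,j}\ge n\sum_l l\alpha_{jl}-C\epsilon n$, contradicting (6).

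*Case 2: one of these slots ends with no urgent bit.* Let $\tau<t$ be the last such slot. Slots $\tau+1,\dots,t$ serve $n(t-\tau)(\alpha_j+o_\epsilon(1))$ bits, all of them urgent. But at most

$$n\Big((t-\tau)\alpha_j-\sum_{l\ge1}\alpha_{jl}+C\epsilon\Big)$$

urgent bits join in these slots. Since $w_j>0$, this is impossible for small $\epsilon$.

So no deadline in slots $S,\dots,T-1$ is missed.

To get (5), sum (3) over $t$. The middle terms add up to $p^*\cdot(X_T-X_0)$, which is $O(n)$ on $\mathcal G$. Clients at the two ends of the frame contribute $O(n)$ in expectation. The exceptional events contribute $o(1)$ by Cauchy–Schwarz, since all the sums are bounded by $C$ times the number of agents in the frame. ∎

## V. Extension to client-specific fading

Consider a single cell whose blocks can be time-shared. Each client has a peak rate, which is part of its type. Given the arrivals and types, the rates of the client–block pairs are independent. Each rate is at most the client's peak, and equals it with probability at least a constant $\phi>0$. The controller sees the current rates.

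Measure segment sizes in blocks at peak rate. The *ideal cell* is then the network with $d=J=R=1$ and $\mathcal C=\{1\}$.

**Corollary 2.** *If the ideal cell satisfies our assumptions, Theorems 1 and 2 hold for the fading cell with the same constants.*

*Proof.* A policy for the fading cell gives a randomized policy for the ideal cell, so the lower bounds carry over. It remains to realize the schedules of Lemma 2.

In a given slot, such a schedule w.o.p. assigns bounded amounts, with total $n$, to at most $Cn$ clients. Here we split the dummy bits among dummy clients that are always at peak. These amounts do not depend on the fading. Call a client and a block *adjacent* if their rate is the peak. W.o.p. the following hold.

1. Each client is adjacent to at least $\phi n/2$ blocks.
2. Each block is adjacent to clients with total amount at least $\phi n/2$.
3. Any set of clients with total amount at least $\phi n/2$, and any set of at least $\phi n/2$ blocks, contain an adjacent pair.

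The first two follow from Bernstein's inequality. The third fails with probability at most $2^{Cn}(1-\phi)^{n^2/C}$.

Suppose that the total amount of some set of clients exceeds its number of adjacent blocks. By property 1, this amount exceeds $\phi n/2$. Some block is not adjacent to the set, so by property 2 the amount is at most $n-\phi n/2$. Then more than $\phi n/2$ blocks are not adjacent to the set, contradicting property 3. By the max-flow min-cut theorem, the whole schedule can be carried at peak rates. ∎

## VI. Implementing PREP: An example

### A. Setting

Take $d=J=R=1$ and $\mathcal C=\{1\}$, with windows $a_s=0$ and $b_s=s$. Segment sizes range over a compact positive interval with $1/S$ in its interior. Quality is $\log x_s$, and a nonzero plan has utility

$$u(x)=u_0+\operatorname{Mean}_s(\log x_s)-\nu\operatorname{Var}_s(\log x_s),$$

where $\nu\ge0$ and $u_0>1+\log S$.

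Near $p^*=1$, Jensen's inequality gives $x_s(p)=1/(Sp)$. Hence $G(p)=\text{const}+p-\log p$. Assumptions A.1–A.4 hold, with $\kappa=\sigma^2=1$ and $w=(S+1)/2$. In terms of the mean number $\bar N=n(S+1)$ of sessions in progress, the optimal losses for fixed $S$ and large $n$ are:

| Policy class | Loss per client |
|---|---|
| Omniscient, without prefetching | at least of order $1/\bar N$ |
| Online | $(2\pi^2+o(1))/\bar N^2$ |
| Omniscient | $(\pi^2/3+o(1))/\bar N^2$ |

Now use the same utility in a network with fixed capacities, and suppose that the size limits and blocking are inactive near $p^*$. A client then requests $1/(p\cdot R_j)$ bits. So

$$K=\Sigma=\mathbb E\big[R_jR_j^{\mathsf T}/(p^*\cdot R_j)^2\big],$$

and $\Lambda$ is exactly the Dirichlet eigenvalue in Corollary 1(b).

Finite ladders are covered when clients are heterogeneous. In the single cell, suppose there are finitely many finite menus. Let sizes be multiplied by a random airtime factor with a smooth density compactly supported in $(0,\infty)$. Then $G$ is smooth for $p>0$. A.2 holds provided that no two plans in a menu have both the same total size and the same utility. Also, $K>0$ when the density is positive at a point where the optimal plan at $p^*$ changes its total size.

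### B. Detailed algorithm

When $d=J=R=1$, the map $q$ is the identity, so ALLOCATE is plain EDF at full capacity. The price comes from a scalar differential equation.

**Lemma 3.** *Let $d=1$ and $\lambda>\pi^2\sigma^4/(2\kappa w^2)$. Let $v$ solve*

$$\sigma^2v'=(2\lambda+\kappa v^2)(1-v^2/M^2),\qquad v(\bar z)=0.\tag{7}$$

*Then $V_n(z)=\int_{\bar z}^zv$ is a $\lambda$-barrier.*

*Proof.* The solution is increasing, odd about $\bar z$, and bounded by $M$. Equation (7) then gives (B1). Also,

$$\mathcal HV_n=\lambda-\frac{v^2}{M^2}\Big(\lambda+\frac{\kappa v^2}2\Big)\le\lambda.$$

If this exceeds $-2$ at a point of $Z$, then $|v|\le C\sqrt M$ there, and so $V_n\le C\sqrt M$. This proves (B2) for any fixed $\eta>0$.

By dominated convergence, the distance from $\bar z$ at which $v=M/2$ tends to

$$\int_0^\infty\frac{\sigma^2\,dv}{2\lambda+\kappa v^2}=\frac{\pi\sigma^2}{2\sqrt{2\lambda\kappa}}<\frac w2 .$$

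Hence $V_n\ge M/C$ on fixed neighborhoods of the endpoints of $Z$. This proves (B3). ∎

Letting $M\to\infty$ and $\lambda\downarrow\Lambda$ in (7) shows that the price is a smoothly capped version of

$$p_t=p^*+\frac{\pi\sigma^2}{\kappa wn}\tan\frac{\pi(z_t-\bar z)}{w}.$$

### C. Information required

**Corollary 3.** *Let $d=J=R=1$ and $\epsilon>0$. An online policy that knows only $n$ and $S$, and observes the types and blocks, can achieve $\limsup_n n^2\mathrm{Loss}_n\le(1+\epsilon)\Lambda$.*

*Proof.* Let $\hat G=(nT)^{-1}\sum_{t=0}^{T-1}G_t$ be computed from the preceding frame. By Bernstein's inequality on a fine grid, w.o.p. $|\hat G-G|\le n^{-5}$ near $p^*$. By convexity, a minimizer $\hat p$ of $\hat G$ on $[0,n]$ is then within $O(n^{-5/2})$ of $p^*$.

The second difference quotient of $\hat G$ at $\hat p$, with step $1/n$, estimates $\kappa$ within $O(1/n)$. By Lemma 1(b) and (c), empirical averages of the choices at $\hat p$ w.o.p. estimate $\sigma^2$ within $O(1/n)$ and $y^\pm$ within $o(1)$.

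Run PREP using these estimates in (7), with $\lambda$ equal to $1+\epsilon$ times the estimated $\Lambda$. Abort the frame if an estimate of $\kappa$, $\sigma^2$ or $w$ is not positive. Condition on a preceding frame in which the above error bounds hold.

The errors change $\mathcal HV_n$ by $O(M^2/n)$. So the proof of Lemma 3 gives (B1)–(B3), with constant $(1+\epsilon)\Lambda+o(1)$ and with the estimated center as starting point. The error in $\hat p$ is absorbed by the remainders in (9) and (10) below. The proof of Theorem 1(b) now applies unchanged. ∎

## VII. Proof of optimality of PREP

Subsection A constructs barriers, and Subsection B analyzes PREP. Subsection C derives inequalities that every policy satisfies. Subsection D uses them for the online lower bound, and Subsection E treats omniscient policies.

### A. An auxiliary eigenvalue problem

**Lemma 4.** *We have $0<\Lambda<\infty$. If $\Sigma=\alpha K$, then $\Lambda=\alpha\lambda_1$.*

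*Proof.* Taking $V=\epsilon|z|^2$ with small $\epsilon$ shows that $\Lambda>0$. Let $\varphi\in C_c^\infty(\operatorname{int}Z)$ with $\int\varphi^2=1$. Integrating by parts and completing the square,

$$\min_Z\mathcal HV\le\int\varphi^2\mathcal HV=\int\Big(-\varphi\,D\varphi\cdot\Sigma DV-\tfrac12\varphi^2|DV|_K^2\Big)\le\frac12\int|\Sigma D\varphi|^2_{K^{-1}} .$$

So $\Lambda<\infty$. If $\Sigma=\alpha K$, the infimum of the right side is $\alpha\lambda_1$.

Conversely, let $\varphi$ be the positive principal eigenfunction on $Z_\rho$, with $\rho>1$. A smooth $V$ that equals $-\alpha\log\varphi$ near $Z$ satisfies $\mathcal HV=\alpha\lambda_1/\rho^2$ on $Z$. Let $\rho\downarrow1$. ∎

We use the standard solvability of the periodic viscous Hamilton–Jacobi equation [17], [18]: *if $K$ is positive definite and $f$ is smooth and periodic, there are a constant $e$ and a smooth periodic function $V$ with $\frac12\Delta V-\frac12|DV|_K^2+f=e$.*

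**Lemma 5.** *A $\lambda$-barrier exists for every $\lambda>\Lambda$.*

*Proof.* Change coordinates linearly so that $\Sigma$ is the identity. Choose $\rho<1$ with $\Lambda/\rho^2\le\lambda$. Form a torus from a cube that contains $Z$ in its interior. Let $f\ge0$ be a smooth function on the torus with zero set $Z_\rho$. Solve

$$\mathcal HV_n+M^2f=e_n,\qquad V_n(\bar z)=0.$$

Evaluating at a minimum of $V_n$ gives $e_n\ge0$. Using $V_n(\bar z+\rho(z-\bar z))$ in (1) gives $\rho^2e_n\le\Lambda$. Hence $\mathcal HV_n\le e_n\le\lambda$.

The function $F_n=V_n/M$ satisfies

$$\tfrac12|DF_n|_K^2=f-\frac{e_n}{M^2}+\frac{\Delta F_n}{2M}.\tag{8}$$

*Derivative bounds.* At a maximum of $|DF_n|^2$, we have $D^2F_n\,DF_n=0$ and $|D^2F_n|^2+DF_n\cdot D\Delta F_n\le0$. Differentiating (8) in the direction $DF_n$ gives, at that point,

$$|D^2F_n|^2\le2M\,|Df|\,|DF_n|.$$

Substituting in (8) gives $|DF_n|^2\le C+C|DF_n|^{1/2}$. So $|DF_n|\le C$ everywhere.

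The function $\tilde V(y)=V_n(y/M)$ therefore has bounded gradient. It solves

$$\Delta\tilde V=|D\tilde V|_K^2-2f(y/M)+2e_n/M^2.$$

Interior $W^{2,p}$ and Schauder estimates on unit balls [19] bound its second and third derivatives uniformly. This proves (B1).

*Shape of the limit.* By the Arzelà–Ascoli theorem, every subsequence of $(F_n)$ has a further subsequence with a uniform limit $F$. Test (8) against a nonnegative $\varphi\in C_c^\infty(\operatorname{int}Z_\rho)$:

$$\int\varphi\,|DF_n|_K^2\le\frac1M\int F_n\,\Delta\varphi\to0 .$$

So $F=0$ on $Z_\rho$.

Let $z^*$ minimize $F$. The functions $F_n+|z-z^*|^2$ have local minima tending to $z^*$. At these points, $DF_n\to0$ and $\Delta F_n\ge-2d$. Equation (8) then forces $f(z^*)=0$. Thus $F>0$ outside $Z_\rho$.

Take $Z'=Z_{(1+\rho)/2}$. The preceding conclusions hold for every subsequential limit. So there is $\eta>0$ with $F_n\ge2\eta$ on $Z\setminus Z'$ for large $n$, which is (B3).

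Likewise, $F_n\to0$ uniformly on the sets $\{M^2f\le\lambda+1\}$, which shrink to $Z_\rho$. Outside these sets, $\mathcal HV_n<-1$. This completes (B2). ∎

### B. Proof of Theorem 1(a) and (b)

Define $z_t$ by the recursion in ADAPT whether or not the frame is aborted. Condition on the past, and let $\zeta=z_{t+1}-z_t$. Write $V=V_n$, with derivatives evaluated at $z_t$. Since $|p_t-p^*|\le CM/n$, Lemma 1 gives

$$\mathbb E\zeta=-\frac{K\,DV}n+O\Big(\frac{M^2}{n^2}\Big),\qquad\mathbb E\zeta\zeta^{\mathsf T}=\frac\Sigma n+O\Big(\frac{M^2}{n^2}\Big).\tag{9}$$

The vector $\sqrt n\,\zeta$ has bounded exponential moments. Hence $\mathbb E|\zeta|^3e^{CM|\zeta|}=O(n^{-3/2})$.

Fix $\theta>0$ such that $K-\theta\Sigma$ is positive semidefinite. Taylor's theorem, (B1), (4) and (9) give, uniformly in $z_t$,

$$\mathbb E\big[\ell_t(DV/n)+V(z_{t+1})-V(z_t)\big]=\frac{\mathcal HV+o(1)}n,\tag{10}$$

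$$\mathbb E\,e^{\theta(V(z_{t+1})-V(z_t))}=1+\frac\theta n\Big(\tfrac12\operatorname{tr}(\Sigma D^2V)-|DV|_K^2+\tfrac\theta2|DV|_\Sigma^2+o(1)\Big)\le1+\frac\theta n\big(\mathcal HV+o(1)\big).\tag{11}$$

Let $\tau$ be the first time that $z_t\notin Z'$. By (B2) and (11), before $\tau$ the conditional expected increment of $e^{\theta V(z_t)}$ is at most $e^{\theta\eta M}$. Therefore

$$\mathbb E\,e^{\theta V(z_{\tau\wedge T})}\le1+Te^{\theta\eta M}.$$

By (B3), $\mathbb P(\tau\le T,\ z_\tau\in Z)\le(1+T)e^{-\theta\eta M}$. By Bernstein's inequality, a jump from $Z'$ to the complement of $Z$ occurs in the frame with probability at most $CTe^{-n/C}$.

So $\mathcal G=\{\tau>T\}$ has overwhelming probability. Lemma 2 now proves (a).

Next, sum (10) over $t<\tau\wedge T$. The expected terminal value of $|V|$ is $O(M)$ by (B1). Since $\ell_t\ge0$, we obtain

$$\mathbb E\Big[1_{\mathcal G}\sum_{t<T}\ell_t\Big]\le\frac{T(\lambda+o(1))}n+O(M).$$

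Together with (5), this proves (b). ∎

### C. Inequalities satisfied by every policy

Fix any policy. Call a transmitted bit *useful* if it is among the first $x_s$ bits sent within the window of its segment, where $x$ is the plan finally assigned. Let $Y_t\in\mathbb R^J$ count the useful bits that belong to clients arriving before slot $t$ and are sent in slot $t$ or later.

For the lower bounds, we use the notation

$$X_t=RY_t,\qquad z_t=X_t/n,\qquad D_t=X_{t+1}-X_t-N_t,$$

$$\ell_t=G_t(p^*)-U_t+p^*\cdot(X_{t+1}-X_t).$$

The increment $X_{t+1}-X_t$ is the total load chosen by the agents of slot $t$, plus a nonnegative vector of capacity that carries no useful bits. Therefore $U_t-p\cdot(X_{t+1}-X_t)\le G_t(p)$ for every $p\ge0$. Rearranging,

$$\ell_t\ge-\delta\cdot D_t-\psi_t(\delta)\qquad\text{whenever }p^*+\delta\ge0.\tag{12}$$

Choosing the signs of $\delta$ opposite to those of $D_t$ gives, for small $r$,

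$$r|D_t|_1\le\ell_t+\Psi_t(r).\tag{13}$$

Also, $\ell_t$ is at least the total shortfall of the plans of slot $t$.

Write $\langle\cdot\rangle$ for the expected average over $t<T'$. For each $n$, choose $T'$ so large that boundary terms, and shifts of $t$ by $O(n)$ slots, contribute $o(1)$ to all the estimates below. Since $\mathbb E|X_t|\le Cn$, summing the definition of $\ell_t$ gives

$$n^2\,\mathrm{Loss}_n\ge n\langle\ell_t\rangle-o(1).\tag{14}$$

Let $\Delta_t=\sum|x-x^*|_1$, summed over the clients of slot $t$.

**Lemma 6.** *Suppose that $n\langle\ell_t\rangle\le C$ along a sequence of policies.*

*(a) We have $\langle\operatorname{dist}(z_t,Z)\rangle\to0$.*

*(b) We have $\langle|D_t|\rangle\le C$. Moreover, $\langle|D_t|\chi_t\rangle\to0$ for any random weights $\chi_t\in[0,1]$ with $\langle\chi_t\rangle\to0$.*

*Proof.* We have $|x-x^*|_1\le\omega(\gamma)+C\operatorname{sh}(x)/\gamma$. Hence

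$$\langle\Delta_t\rangle/n\le\mathbb E\omega(\gamma)+C\langle\ell_t\rangle/(n\gamma),$$

and Lemma 1(c) gives $\langle\Delta_t\rangle=o(n)$.

The vector $Y_t$ includes all bits of earlier clients' plans whose windows open in slot $t$ or later. It includes only bits whose deadlines are in slot $t$ or later. For the plans $x^*$ and $t\ge S$, these two counts are within $O(\sqrt n)$ of $ny^-$ and $ny^+$ in mean. The actual plans change them by at most $\sum_{\tau=t-S}^{t-1}\Delta_\tau$. This proves (a).

For (b), take $r=k/n$ in (13), with $k\ge1$ fixed. The variable $\Psi_t(r)/r$ has mean at most $Ck$ and is a sum of terms in $[0,C]$. So its second moment is at most $Ck^2$. By Cauchy–Schwarz,

$$\langle|D_t|\chi_t\rangle\le C/k+Ck\langle\chi_t\rangle^{1/2}.$$

Taking $k=1$ and $\chi_t=1$ gives the first claim. Letting $n\to\infty$ and then $k\to\infty$ gives the second. ∎

**Proof of Theorem 3.** Without prefetching, $Y_t$ consists exactly of the bits of earlier clients' plans with deadlines in slot $t$ or later. Thus

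$$\langle|X_t-nRy^+|\rangle\le C\sqrt n+C\langle\Delta_t\rangle.$$

For fixed $m$ we have

$$\sum_{\tau=t}^{t+m-1}N_\tau=X_{t+m}-X_t-\sum_{\tau=t}^{t+m-1}D_\tau .$$

By the central limit theorem, the left side has mean norm at least $\sqrt{mn}/C$ for large $n$. Choosing $m$ large gives $\sqrt n\le C\langle\Delta_t+|D_t|\rangle$.

On the other hand, (13) and A.4 give $r\langle\Delta_t+|D_t|\rangle\le2\langle\ell_t\rangle+Cnr^2$. Taking $r$ to be a small multiple of $n^{-1/2}$ yields $\langle\ell_t\rangle\ge1/C$. Now apply (14). ∎

### D. Proof of Theorem 1(c)

By (14), we may pass to a subsequence on which $n\langle\ell_t\rangle\le C$. Let $L$ be the lookahead plus $S$, so that $L=o(n)$. Let $\mathcal F_t$ be generated by the inputs up to slot $t$ and by the policy's randomness. Then $D_t$ is $\mathcal F_{t+L}$-measurable.

The state $z_t$ can depend on future inputs, so we replace it by

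$$\tilde z_t=\frac1n\Big(\sum_{0\le\tau<t}N_\tau+\sum_{0\le\tau<t-L}D_\tau\Big).$$

This vector is $\mathcal F_{t-1}$-measurable. By Lemma 6, $\langle|\tilde z_t-z_t|\rangle\le CL/n+o(1)$. Hence $\langle\operatorname{dist}(\tilde z_t,Z)\rangle\to0$.

Fix a smooth $V$. Since (1) depends only on values near $Z$, we may take $V$ to have compact support. Split the step from $\tilde z_t$ to $\tilde z_{t+1}$ into $N_t/n$ followed by $D_{t-L}/n$.

The first part is independent of $\mathcal F_{t-1}$. Therefore

$$n\,\mathbb E\big[V(\tilde z_t+N_t/n)-V(\tilde z_t)\mid\mathcal F_{t-1}\big]=\tfrac12\operatorname{tr}(\Sigma D^2V(\tilde z_t))+O(n^{-1/2}).$$

For the second part, $DV$ is bounded and Lipschitz, so

$$n\big[V(\tilde z_{t+1})-V(\tilde z_t+N_t/n)\big]=DV(\tilde z_{t-L})\cdot D_{t-L}+O(|D_{t-L}|\chi_t),$$

where

$$\chi_t=\min\{1,\ |\tilde z_t+N_t/n-\tilde z_{t-L}|+|D_{t-L}|/n\}.$$

We have $\langle\chi_t\rangle\le C(\sqrt{L/n}+L/n)+o(1)\to0$. By Lemma 6(b), the remainder has vanishing average. The increments of $V$ telescope, and so

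$$\big\langle\tfrac12\operatorname{tr}(\Sigma D^2V(\tilde z_t))+DV(\tilde z_t)\cdot D_t\big\rangle\to0.\tag{15}$$

Finally, apply (12) with $\delta=DV(\tilde z_t)/n$. This vector is $\mathcal F_{t-1}$-measurable, so Lemma 1(a) applies conditionally. Using (15),

$$n\langle\ell_t\rangle\ge\big\langle-DV(\tilde z_t)\cdot D_t-\tfrac12|DV(\tilde z_t)|_K^2\big\rangle-o(1)=\langle\mathcal HV(\tilde z_t)\rangle-o(1)\ge\min_Z\mathcal HV-o(1).$$

Take the supremum over $V$ and use (14). With Lemmas 4 and 5, this completes the proof of Theorem 1. ∎

### E. Omniscient policies and proof of Theorem 2

**Lower bound.** Again we may assume $n\langle\ell_t\rangle\le C$. Fix integers $A$ and $m$, and a finite set $\mathcal Y\subset\mathbb R^d$ containing $0$.

Starting from slot $t$, consider $Am$ consecutive *rounds* of $\lfloor n/m\rfloor$ slots each. For $y\in\mathcal Y$, the sum of $\psi_\tau(y/n)$ over a round has mean tending to $|y|_K^2/(2m)$ and variance $O(1/n)$. By (12), up to an error that vanishes in mean,

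$$\sum_{\text{round}}\ell_\tau\ge\varphi\Big(\frac1n\sum_{\text{round}}D_\tau\Big),\qquad\varphi(v)=\max_{y\in\mathcal Y}\Big(-y\cdot v-\frac{|y|_K^2}{2m}\Big).$$

The argument of $\varphi$ is the increment of $z$ over the round, minus $\frac1n\sum N_\tau$. The function $\varphi$ is nonnegative and Lipschitz. By Lemma 6(a), we may replace each state by its projection on $Z$, at vanishing average cost. Minimize over these states and average over $t$. The central limit theorem and Fatou's lemma give

$$A\liminf_n n\langle\ell_t\rangle\ge\mathbb E\min_{z^0,\dots,z^{Am}\in Z}\ \sum_{i=1}^{Am}\varphi\Big(z^i-z^{i-1}-B(\tfrac im)+B(\tfrac{i-1}m)\Big).$$

Let $\mathcal Y$ increase to a dense set. By Dini's theorem, $\varphi(v)$ increases to $\frac m2|v|^2_{K^{-1}}$ locally uniformly. The minimum then becomes the least energy of a piecewise linear $h$ with $B+h\in Z$ at the times $i/m$.

Let $m\to\infty$ through powers of two. If these energies stay bounded, a subsequence of the minimizers converges uniformly, and weakly in $H^1$. Its limit satisfies the constraint at all times. So the energies increase to at least $\mathcal E_A$. Monotone convergence, (2) and (14) give $\liminf_n n^2\mathrm{Loss}_n\ge\Lambda^\circ$.

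**An energy estimate.** Fix $0<\rho'<\rho<1$, $\epsilon>0$ and an integer $A\ge2$. For an *epoch* of $An$ slots, let $\beta$ be the linear interpolation on $[0,A]$ of $\beta(k/n)=\frac1n\sum_{t<k}N_t$. Let $\mathcal E^{\rm pin}$ be the least energy of a path $h$ such that $\beta+h$ stays in $Z_\rho$ and equals $\bar z$ at both ends. We claim that

$$\limsup_n\mathbb E\mathcal E^{\rm pin}\le(1+\epsilon)\Lambda^\circ\lceil A/\rho'^2\rceil+C,\tag{16}$$

where $C$ does not depend on $A$.

On a unit time interval, let $\Gamma$ be the Hölder-$\frac13$ seminorm of $\beta$. By Kolmogorov's criterion, all moments of $\Gamma$ are bounded uniformly in $n$. Interpolate $\beta$ linearly on this interval, using $\lceil C(1+\Gamma)^3\rceil$ equal pieces. Do this on each unit interval, and let $h^0$ be $\bar z$ minus the interpolant.

Then $\beta+h^0$ stays in $Z_{\rho'}$ and equals $\bar z$ at integer times. The energy of $h^0$ on a unit interval is at most $C(1+\Gamma)^6$. In particular, $\mathcal E^{\rm pin}$ is bounded in $L^2$ for fixed $A$.

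By Donsker's and Skorokhod's theorems, we may assume that $\beta\to B$ uniformly. Let $h$ have least energy subject to $B+h\in Z_{\rho'}$. By Brownian scaling, its expected energy is at most $\Lambda^\circ\lceil A/\rho'^2\rceil$. With probability tending to one, $\beta+h\in Z_\rho$.

On that event, put $\chi(\tau)=\min(\tau,A-\tau,1)$. By convexity, $\chi h+(1-\chi)h^0$ is admissible for $\mathcal E^{\rm pin}$. Its derivative is

$$\chi h'+(1-\chi)(h^0)'+\chi'(h-h^0).$$

The last two terms vanish outside the first and last unit intervals, and $|h-h^0|\le\operatorname{diam}Z$. The complementary event is negligible by the $L^2$ bound. This proves (16).

**Upper bound.** Use the frames of PREP, but set prices as follows. Cover slots $0,\dots,T-1$ by epochs, letting the last one overhang. Put $m=\lfloor n^{1/20}\rfloor$. Divide each epoch into $Am$ rounds of $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ slots.

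W.o.p., the following hold for every initial part of every round, say of $k$ slots, and for every $y\in n^{-1}\mathbb Z^d$ with $|y|\le m^2$:

$$\Big|\sum N_t\Big|\le nm^{-1/3},\qquad\Big|\sum\big(N_t(p^*+y/n)-N_t+Ky\big)\Big|\le n^{3/4},$$

$$\sum\ell_t(y/n)\le\frac{k}{2n}|y|_K^2+n^{-1/4}.\tag{17}$$

Indeed, by Lemma 1, the expected sums of squared agent terms are $O(n^2/m)$, $O(nm)$ and $O(m^5/n)$ respectively. The errors in the last two means are $O(m^3)$ and $O(m^5/n)$. Bernstein's inequality and a polynomial union bound now apply.

In each epoch, let $h$ attain $\mathcal E^{\rm pin}$, and take $z^\circ=\beta+h$ as the target path. Consider a round of $\vartheta n$ slots that starts at state $z$. Let $\Delta\beta$ and $\Delta h$ be the increments over this round. Solve

$$z+\Delta\beta-\vartheta Ky=z^\circ(\text{end of round}).$$

Replace $y$ by a nearest point of $n^{-1}\mathbb Z^d$, and post $p^*+y/n$ throughout the round. If $|y|>m^2$, post $p^*$ instead.

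On the event (17), induction gives $|y|\le Cm$ and $|z-z^\circ|\le2n^{-1/4}$ at all round boundaries. The induction continues across epochs because each target path starts and ends at $\bar z$.

Within a round, the state stays within $o(1)$ of a line segment in $Z_\rho$. So Lemma 2 applies with $Z'=Z_{(1+\rho)/2}$.

We also have $\vartheta Ky=-\Delta h+O(n^{-1/4})$ and $|\Delta h|\le C$. By (17) and Jensen's inequality, the sum of $\ell_t$ over an epoch is at most

$$\sum_{\text{rounds}}\frac{|\Delta h|^2_{K^{-1}}}{2\vartheta}+O(Am^2n^{-1/4})\le\mathcal E^{\rm pin}+o(1).$$

By (5), $n^2\mathrm{Loss}_n\le\mathbb E\mathcal E^{\rm pin}/A+o(1)$. Apply (16). Let $A\to\infty$, and then let $\epsilon\to0$ and $\rho'\to1$. This gives the upper bound $\Lambda^\circ$.

Finally, $\Lambda^\circ\le\Lambda$ by Theorem 1 and the lower bound above. With positive probability, no translate of $Z$ contains $B([0,1])$. Hence $\Lambda^\circ\ge\mathbb E\mathcal E_1>0$. ∎

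**Proof of Corollary 1.** Part (b) is Lemma 4. For $d=1$, it applies with $\alpha=\sigma^2/\kappa$ and $\lambda_1=\pi^2\sigma^2/(2w^2)$, which gives $\Lambda$.

For $\Lambda^\circ$, we use [14, Theorem 1.1] and [15, Theorem 1.1 and Section 7.2]. Consider paths $h$ on $[0,A]$ that stay within $w/2$ of a standard Wiener process and agree with it at both ends. Those results state that

$$\frac1A\,\mathbb E\min_h\int_0^A(h')^2\longrightarrow\frac{\pi^2}{6w^2}.$$

Apply the splicing argument for (16) with $\beta=B$ and $\rho=\rho'=1$. It shows that freeing the endpoints does not change this limit. Scaling the Wiener process by $\sigma$ and dividing by $2\kappa$ gives $\Lambda^\circ=\pi^2\sigma^4/(12\kappa w^2)$. ∎

## VIII. Conclusions

We determined the leading cost of client dynamics in a large video network with independent inputs and a regular fluid optimum. The videos, QoE functions and buffer limits affect this cost only through the demand curvature $K$, the load covariance $\Sigma$ and the polytope $Z$. Posted prices with EDF approach the online optimum. On a single link, complete knowledge of the future reduces the loss by a factor of six.

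The results are asymptotic in $n$, and we have not evaluated PREP in small networks. They do not cover viewer abandonment or channel variations on the time scale of a session, where moving a download in time has a cost of its own. Finding the exact loss in those settings remains open.
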